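\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[margin=1in]{geometry}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}[section]
\newtheorem{lem}[prop]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[prop]{Remark}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\Q}{\mathbb Q}
\newcommand{\R}{\mathbb R}
\newcommand{\cC}{\mathcal C}
\newcommand{\cN}{\mathcal N}
\newcommand{\cM}{\mathcal M}
\newcommand{\cF}{\mathcal F}
\newcommand{\cG}{\mathcal G}
\newcommand{\cK}{\mathcal K}
\newcommand{\cI}{\mathcal I}
\newcommand{\cJ}{\mathcal J}
\newcommand{\cW}{\mathcal W}
\newcommand{\one}{\bm 1}
\newcommand{\Ls}{\Lambda_N^*}
\allowdisplaybreaks

\title{Estimation in Spin Glasses of Growing Order}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Mukherjee, Son and Bhattacharya proved that, for each fixed $p$, the inverse temperature $\beta$ of the $p$-spin Sherrington--Kirkpatrick model can be estimated at rate $N^{-1/2}$ from one configuration, at every temperature. In the random energy model, which is the limit $p\to\infty$, a low temperature cannot be estimated at all. We find the order at which estimation breaks down, to within an additive constant. Let $p\to\infty$ with $p=N^{o(1)}$. For $\beta>\sqrt{2\log 2}$, a consistent estimator exists if and only if $\log_2N-\frac12\log_2\log N-p\to\infty$. In that case the maximum pseudo-likelihood (MPL) estimate is asymptotically normal at rate $(N2^{-p}/\sqrt p)^{-1/2}$, and no estimator has a better rate. At high temperature we find the corresponding threshold for the MPL estimate, beyond which it fails although the problem stays easy. We also determine the law of the small local fields and the first correction to the random energy model for the ground state energy and the free energy. In particular, the expected ground state energy is within $O(1)$ of its random energy value exactly when estimation is impossible.
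\end{abstract}

\maketitle

\section{Introduction}

The $p$-spin Sherrington--Kirkpatrick (SK) model is the tensor Ising model on $\cC_N=\{-1,1\}^N$ with Hamiltonian and Gibbs measure
\begin{equation}\label{eq:model}
H_N(\bm x)=\sum_{e\subseteq[N],\,|e|=p}J_e\,x_e,\qquad G_\beta(\bm x)=\frac{e^{\beta H_N(\bm x)}}{Z_N(\beta)} .
\end{equation}
Here $x_e=\prod_{i\in e}x_i$, and the couplings $\bm J=(J_e)$ are independent centered Gaussians with variance $N/\binom Np$, so that each $H_N(\bm x)$ has variance $N$. We write $F_N(\beta)=\log Z_N(\beta)$ and $M_N=\max_{\bm x}H_N(\bm x)$. A statistician knows $\bm J$, observes one sample $\bm X\sim G_\beta$, and wants to estimate $\beta$.

Chatterjee \cite{Ch} showed for $p=2$ that Besag's maximum pseudo-likelihood (MPL) estimate \cite{Be} is $\sqrt N$-consistent at every $\beta>0$. Mukherjee, Son and Bhattacharya \cite{MSB} extended this to every fixed $p$.\footnote{Their Hamiltonian differs from \eqref{eq:model} by a factor tending to $\sqrt{p!}$, which is immaterial when $p$ is fixed.} Thus the spin glass has no estimation threshold, unlike the ferromagnetic block models studied in the same paper. On the other hand, as $p\to\infty$ the model approaches Derrida's random energy model (REM) \cite{De}, in which the $2^N$ energies are independent. The REM freezes at
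$$\beta_c=\sqrt{2\log2}.$$
At every $\beta>\beta_c$ a sample from the REM equals the ground state with probability bounded away from zero, so two such temperatures cannot be told apart. This leads to the question studied here:
\begin{center}\emph{How large can the order $p$ be before the temperature becomes inestimable?}\end{center}

Throughout, $p=p_N$ satisfies
\begin{equation}\label{eq:p}
p\to\infty\qquad\text{and}\qquad\log p=o(\log N).
\end{equation}
The answer is governed by
\begin{equation}\label{eq:Lambda}
\Lambda_N(\beta)=\frac{Ne^{-b^2p/2}}{\sqrt{2\pi p}},\quad\text{where } b=\min\{\beta,\beta_c\},\qquad\text{and}\qquad \Ls=\Lambda_N(\beta_c)=\frac{N2^{-p}}{\sqrt{2\pi p}} .
\end{equation}
We show that $\Lambda_N(\beta)$ is the order of the number of spins whose local field is of order one (Theorem \ref{thm:fields}). These are the only spins that fluctuate. The MPL estimate is consistent if and only if $\Lambda_N(\beta)\to\infty$, and it is then asymptotically normal at rate $\Lambda_N(\beta)^{-1/2}$ (Theorem \ref{thm:mpl}). For $\beta>\beta_c$, no estimator improves on either the threshold or the rate (Theorem \ref{thm:lower}). Hence a low temperature can be estimated consistently if and only if
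$$\log_2N-\tfrac12\log_2\log N-p\longrightarrow\infty .$$
The same quantity measures the distance to the REM. The expected ground state energy falls short of its REM value by $(1+o(1))\Ls/(2\log2)+O(1)$ (Theorem \ref{thm:free}).

\subsection{Related Work}

To our knowledge, all earlier results on estimation from one sample keep the order fixed. Besides \cite{Ch,MSB}, they include rates on general graphs \cite{BM} and joint estimation with an external field, in spin glasses \cite{CSW} and in cubic tensor models \cite{MSW}. Comets and Jan\v zura \cite{CJ} proved a central limit theorem for the pseudo-likelihood score on lattices by Stein's method, which we also use. Deb \cite{Deb} proved one for interactions with bounded absolute row sums, a condition that \eqref{eq:model} does not satisfy. The impossibility results of \cite{BM,MSB} apply when the model is within bounded Kullback--Leibler divergence of the uniform measure. Here that divergence is of order $N$, and the obstruction is freezing.

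The large $p$ behavior of \eqref{eq:model} has mostly been studied by letting $N\to\infty$ first. Replica calculations go back to Gross and M\'ezard \cite{GM} and Gardner \cite{Ga}. Corrections of relative size $2^{-p}/\sqrt p$ appear in \cite{Ga} and in recent work of Nishimori \cite{Ni}. The formulas in Theorems \ref{thm:fields} and \ref{thm:free} are those that one-step replica symmetry breaking \cite{MPV} would suggest. Our contribution there is to prove them with $p$ and $N$ growing together, down to the scale of a single spin.

On the rigorous side, Talagrand \cite{Ta} showed that for large fixed $p$ the Gibbs measure splits into well separated lumps, and Lemma \ref{lem:gap} is a version of his two-replica estimate. Bovier, Kurkova and L\"owe \cite{BKL} found the free energy fluctuations of the REM and of the $p$-spin model at high temperature. Gamarnik, Jagannath and K{\i}z{\i}lda\u g \cite{GJK} gave a second moment proof that $M_N/N$ is close to $\beta_c$ for large $p$. McKenna and Wu \cite{MW} count local optima at a given energy for fixed $p$. The Parisi formula (see \cite{Pa}) gives $F_N$ up to $o(N)$ for fixed $p$, whereas locating the threshold requires precision $O(1)$ at $p\approx\log_2N$. We reach this precision through the Gaussian correlation inequality of Royen \cite{Ro}, in the form for centered convex sets due to Nakamura and Tsuji \cite{NT}.

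\section{Statements of the Main Results}

We write $\P$ for the law of $\bm J$ and $\P_\beta$ for the joint law of $(\bm J,\bm X)$, with expectations $\E$ and $\E_\beta$. Tests and estimators may depend on both $\bm J$ and $\bm X$. Assumption \eqref{eq:p} is always in force, and all results also hold along subsequences.

\subsection{The Estimation Threshold}

We begin with the limits that apply to every procedure.

\begin{thm}\label{thm:lower}
Fix $\beta_c<\beta_1<\beta_2$.
\begin{enumerate}
\item If $\Ls=O(1)$, there is no consistent sequence of tests of $\beta=\beta_1$ against $\beta=\beta_2$. In particular, no estimator is consistent at both points.
\item There is $c>0$ such that, for all large $N$ and every estimator $\tilde\beta_N$,
$$\frac1{\beta_2-\beta_1}\int_{\beta_1}^{\beta_2}\P_\beta\Big(|\tilde\beta_N-\beta|\geq\frac{c}{\sqrt{1+\Ls}}\Big)\,\mathrm d\beta\geq\frac14 .$$
\end{enumerate}
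\end{thm}

\subsection{Local Fields and the MPL Estimate}

Let $y_i=\sum_{e\ni i}J_eX_e$ be the local field at site $i$ multiplied by $X_i$. Given the other spins, the observed value of $X_i$ has conditional probability $e^{\beta y_i}/(2\cosh\beta y_i)$. The derivative of the log-pseudo-likelihood and the MPL estimate of \cite{Ch,MSB} are therefore
\begin{equation}\label{eq:mpl}
S_N(t)=\sum_{i=1}^Ny_i(1-\tanh ty_i),\qquad\hat\beta_N=\inf\{t\geq0:S_N(t)=0\},
\end{equation}
with $\inf\emptyset=\infty$. A typical $y_i$ is close to $bp$ and contributes almost nothing to $S_N(\beta)$. The estimate is determined by the sites with $y_i=O(1)$, which form an exponentially small fraction in $p$. We therefore need the law of the $y_i$ with a small \emph{relative} error on rare events. Define
$$w_\beta(y)=e^{\beta y}(2\cosh\beta y)^{b/\beta-1},\qquad\pi_N(y)=\frac{\Lambda_N(\beta)}N\,e^{-y^2/2p}\,w_\beta(y).$$
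The function $\pi_N$ is the $N(bp,p)$ density multiplied by $(1+e^{-2\beta y})^{b/\beta-1}\leq 1$, so its integral tends to $1$. We use the same symbol for the measure with this density.

\begin{thm}\label{thm:fields}
Fix $\beta>0$ and $k\geq1$. There are $c>0$ and $\varepsilon_N\to0$ such that, for all large $N$ and every Borel set $A\subseteq\R^k$,
$$\big|\P_\beta\big((y_1,\ldots,y_k)\in A\big)-\pi_N^{\otimes k}(A)\big|\leq\varepsilon_N\,\pi_N^{\otimes k}(A)+e^{-cp^3}.$$
\end{thm}

This lets us describe the MPL estimate at every temperature. Let
$$\cI(\beta)=\int_0^\infty\frac{y^2}{\cosh^2\beta y}\,(2\cosh\beta y)^{b/\beta}\,\mathrm dy ,$$
which equals $\pi^3/(4\beta^3)$ for $\beta\leq\beta_c$.

\begin{thm}\label{thm:mpl}
Fix $\beta>0$.
\begin{enumerate}
\item If $\Lambda_N(\beta)\to\infty$, then under $\P_\beta$
$$\sqrt{\Lambda_N(\beta)}\,(\hat\beta_N-\beta)\xrightarrow{D}N\big(0,\cI(\beta)^{-1}\big).$$
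The conditional law given $\bm J$ converges in probability to the same limit.
\item If $\Lambda_N(\beta)\to\lambda\in[0,\infty)$, then $\P_\beta(\hat\beta_N=\infty)\to\exp\big(-\lambda\int_{-\infty}^0w_\beta(y)\,\mathrm dy\big)>0$.
\end{enumerate}
\end{thm}

\begin{remark}
By Theorem \ref{thm:mpl}, the MPL estimate is consistent if and only if $b^{-2}(2\log N-\log\log N)-p\to\infty$. For $\beta>\beta_c$ this matches Theorem \ref{thm:lower}. For $\beta\leq\beta_c$ the failure at large $p$ is specific to the method, since $H_N(\bm X)/N$ is consistent throughout the range \eqref{eq:p} by Lemma \ref{lem:gap}.
\end{remark}

\subsection{The Free Energy and the Fisher Information}

Let $a_N=(\beta_c^2N^2-N\log(2\pi N))^{1/2}$. The maximum of $2^N$ independent $N(0,N)$ variables has mean $a_N+O(1)$. For $\beta>\beta_c$, put $m=\beta_c/\beta$ and
$$D(\beta)=\frac{\Gamma(1-m/2)^2}{\beta_c^2\,\Gamma(1-m)},\qquad\cJ(\beta)=\cI(\beta)+\frac{\beta_c}{\beta^3}\int_0^\infty\eta(\beta y)^2(2\cosh\beta y)^{m}\,\mathrm dy,$$
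where $\eta(s)=\log(2\cosh s)-s\tanh s$ is the entropy of one spin in a field $s$.

\begin{thm}\label{thm:free}
Fix $\beta>\beta_c$. If $\Ls=O(1)$, then $\E M_N=a_N+O(1)$ and $\E F_N(\beta)=\beta a_N+O(1)$. If $\Ls\to\infty$, then
$$\frac{a_N-\E M_N}{\Ls}\to\frac1{2\log2},\qquad\frac{\beta a_N-\E F_N(\beta)}{\Ls}\to\beta D(\beta),$$
and for $\beta_c<\beta_1<\beta_2$,
\begin{equation}\label{eq:fisher}
\frac1{\Ls}\int_{\beta_1}^{\beta_2}\E F_N''(t)\,\mathrm dt\to\int_{\beta_1}^{\beta_2}\cJ(t)\,\mathrm dt .
\end{equation}
\end{thm}

\begin{remark}
The quantity $\E F_N''(\beta)$ is the Fisher information of $\P_\beta$. In the tensor Curie--Weiss model the MPL estimate attains the Cram\'er--Rao bound above the threshold \cite{MSB}. Since $\cJ>\cI$, it does not do so here, in the averaged sense of \eqref{eq:fisher}. We do not claim that another estimator attains the bound. As $\beta\downarrow\beta_c$, one has $\beta^3(\cJ-\cI)\to4\pi\log2-\pi^3/4$. This is the constant found by the replica method in \cite{Ni} for a difference of specific heats at large $p$.
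\end{remark}

\subsection{Organization}

Theorems \ref{thm:lower}--\ref{thm:free} are proved in Sections \ref{sec:lower}--\ref{sec:free}, in that order. Appendix \ref{sec:cov} contains the estimates on the covariance of $H_N$. Constants $c,C>0$ may depend on the temperatures and on other fixed parameters, but not on $N$ or $p$. Inequalities are asserted for large $N$. We set
$$\delta=p^{-10},$$
and use without comment that every fixed power of $p$ is $N^{o(1)}$. We write $\varphi_v$ for the $N(0,v)$ density, $\mathsf h$ for the binary entropy function in nats, and $\one=(1,\ldots,1)$.

\section{Proof of Theorem \ref{thm:lower}}\label{sec:lower}

We first state the main estimate and deduce the theorem from it.

\begin{prop}\label{prop:gs}
\textup{(1)} For each $\beta>\beta_c$, $\E F_N(\beta)\leq\beta a_N+O(1)$.

\textup{(2)} $\E M_N\geq a_N-(1+o(1))\Ls/\beta_c^2-O(1)$.
\end{prop}

Let $\Psi(\beta)=F_N(\beta)-\beta M_N$. This function is nonnegative, nonincreasing and convex, and $\E\Psi(\beta)\leq C(1+\Ls)$ for each $\beta>\beta_c$ by Proposition \ref{prop:gs}. A maximizer of $H_N$ has mass at least $e^{-\Psi(\beta_1)}$ under both $G_{\beta_1}$ and $G_{\beta_2}$. The two error probabilities of any test therefore sum to at least $\E e^{-\Psi(\beta_1)}\geq e^{-C(1+\Ls)}$. This proves (1).

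For (2), fix $\beta_0\in(\beta_c,\beta_1)$. By convexity,
$$\E F_N'(\beta_2)-\E F_N'(\beta_1)\leq-\E\Psi'(\beta_1)\leq\frac{\E\Psi(\beta_0)}{\beta_1-\beta_0}\leq C(1+\Ls).$$
The Kullback--Leibler divergence between $\P_t$ and $\P_{t+h}$ is at most $h\,\E[F_N'(t+h)-F_N'(t)]$. Its integral over $t\in[\beta_1,\beta_2-h]$ is thus at most $Ch^2(1+\Ls)$. Put $r(t)=\P_t(|\tilde\beta_N-t|\geq h/2)$, so that $r(t)+r(t+h)\geq1-d_{\mathrm{TV}}(\P_t,\P_{t+h})$. The Pinsker and Cauchy--Schwarz inequalities give
$$2\int_{\beta_1}^{\beta_2}r(t)\,\mathrm dt\geq\beta_2-\beta_1-h-Ch\sqrt{1+\Ls}.$$
Taking $h=2c/\sqrt{1+\Ls}$ with $c$ small completes the proof. \qed

\subsection{Proof of Proposition \ref{prop:gs} (1)}

The definition of $a_N$ means that $2^N\varphi_N(a_N)=1$. With $\alpha=a_N/N\in(1,\beta_c)$, it follows that $2^N\varphi_N(a_N+t)\leq e^{-\alpha t}$ for all real $t$. For $s\geq0$ this gives $\P(M_N>a_N+s)\leq e^{-s}$ and
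$$\E\sum_{\bm x}e^{\beta(H_N(\bm x)-a_N-s)}\,\mathbf 1\{H_N(\bm x)\leq a_N+s\}\leq\frac{e^{-s}}{\beta-\beta_c}.$$
By Markov's inequality, $\P(F_N(\beta)>\beta(a_N+s))\leq Ce^{-s}$. Integrate over $s$. \qed

\subsection{Proof of Proposition \ref{prop:gs} (2)}

For $\bm x\in\cC_n$, let $\bar x$ be the average of its coordinates, and let $\xi_{n,r}(\bm x)$ be the average of $x_e$ over the $r$-subsets $e$ of $[n]$. Write $\xi=\xi_{N,p}$ and $\xi^+=\max\{\xi,0\}$. Then $\E H_N(\bm x)H_N(\bm z)=N\xi(\bm x\bm z)$, where $\bm x\bm z$ is the coordinatewise product. We divide $\cC_N$ into near, far and middle configurations:
$$\cN=\begin{cases}\{\bar x\geq1-2\delta\}&p\text{ odd},\\ \{|\bar x|\geq1-2\delta\}&p\text{ even},\end{cases}\qquad\cF=\{|\bar x|\leq\tfrac1{20}\},\qquad\cM=\cC_N\setminus(\cN\cup\cF).$$

\begin{lem}\label{lem:cov}
Fix $k\geq0$, and let $n=N-k$, $r\in\{p-1,p\}$ and $\bm x\in\cC_n$.
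\begin{enumerate}
\item[(a)] $0\leq1-\xi_{n,r}(\bm x)\leq r(1-\bar x)$.
\item[(b)] If $|\bar x|\leq\frac1{10}$, then $|\xi_{n,r}(\bm x)|\leq3^{-p}$.
\item[(c)] There is an absolute constant $\theta<\log2$ such that
$$\sum_{\bm z\in\cM}\exp\Big(-\theta N\,\frac{1-\xi^+(\bm z)}{1+\xi^+(\bm z)}\Big)\leq e^{-cNp\delta}.$$
\end{enumerate}
\end{lem}

The lemma is proved in Appendix \ref{sec:cov}. We also use the following result.

\begin{lem}[Nakamura and Tsuji {\cite[Theorem 1.2]{NT}}]\label{lem:gci}
Let $\gamma$ be the standard Gaussian measure on $\R^d$. If $\cK_1,\ldots,\cK_n$ are convex sets with $\int_{\cK_i}x\,\mathrm d\gamma(x)=0$ for each $i$, then $\gamma(\bigcap_i\cK_i)\geq\prod_i\gamma(\cK_i)$.
\end{lem}

The idea is as follows. If $M_N$ were often smaller than $a$, then a given configuration of energy $a$ would too often be the ground state, contradicting the symmetry between configurations.

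Let $J_e^\perp=J_e-H_N(\one)/\binom Np$. Then $\bm J^\perp$ is an isotropic Gaussian vector in the space $\mathcal V=\{\sum_eJ_e=0\}$, independent of $H_N(\one)$. Its Hamiltonian is $H^\perp(\bm x)=H_N(\bm x)-\xi(\bm x)H_N(\one)$. Given $H_N(\one)=a$, the probability that $\one$ maximizes $H_N$ is
$$P(a)=\P\big(H^\perp(\bm x)\leq a(1-\xi(\bm x))\text{ for all }\bm x\big),$$
which is nondecreasing in $a$. All configurations are equally likely to be maximizers, and almost surely there are at most two maximizers. Hence, for $a>0$,
\begin{equation}\label{eq:count}
2\geq2^N\int_a^{a+1}\varphi_N(s)P(s)\,\mathrm ds\geq2^N\varphi_N(a+1)\,P(a).
\end{equation}

We now bound $P(a)$ from below, uniformly for $a\in[a_N-N/p^2,a_N]$. In this range $a/N=\beta_c+O(p^{-2})$. For $B\subseteq[N]$, let $\bm x^B$ equal $-1$ exactly on $B$, and put $Q_B(\bm J)=\sum_e4\lfloor|e\cap B|/2\rfloor J_e$. Since $(-1)^j-1=-2j+4\lfloor j/2\rfloor$,
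\begin{equation}\label{eq:flip}
H_N(\bm x^B)-H_N(\one)=-2\sum_{i\in B}\sum_{e\ni i}J_e+Q_B(\bm J).
\end{equation}
We have $\lfloor j/2\rfloor\leq\lfloor j/2\rfloor^2\leq\binom j2$, and the average of $\binom{|e\cap B|}2$ over $e$ is at most $|B|^2p^2/(2N^2)$. So, when $H_N(\one)=a$ and $|B|\leq\delta N$,
\begin{equation}\label{eq:QB}
Q_B(\bm J)-Q_B(\bm J^\perp)\leq\frac{4|B|^2p^2}N\leq\frac{|B|}p,\qquad\operatorname{Var}Q_B(\bm J^\perp)\leq\frac{8|B|^2p^2}N .
\end{equation}
With $\zeta_i=\sum_{e\ni i}J_e^\perp$, define three subsets of $\mathcal V$:
\begin{align*}
\cK_1&=\{\zeta_i+ap/N\geq1/p\text{ for all }i\},\\
\cK_2&=\{Q_B(\bm J^\perp)\leq|B|/p\text{ for all }|B|\leq\delta N\}\cap\{H^\perp\leq a(1-\xi)\text{ on }\cM\},\\
\cK_3&=\{H^\perp\leq a(1-\xi)\text{ on }\cF\}.
\end{align*}
Suppose $H_N(\one)=a$ and $\bm J^\perp\in\cK_1\cap\cK_2$. Then $\sum_{e\ni i}J_e=\zeta_i+ap/N\geq1/p$, so \eqref{eq:flip} and \eqref{eq:QB} give $H_N\leq a$ on $\cN$. (For even $p$ we also use $H_N(-\bm x)=H_N(\bm x)$.) Thus $P(a)\geq\P(\cK_1\cap\cK_2\cap\cK_3)$.

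Each $\cK_i$ is convex and invariant under permutations of $[N]$. These permutations act transitively on $p$-sets, so the only vector of $\mathcal V$ that they all fix is $0$. Each $\cK_i$ therefore has Gaussian barycenter $0$, and Lemma \ref{lem:gci} yields
\begin{equation}\label{eq:product}
P(a)\geq\P(\cK_1)\,\P(\cK_2)\,\P(\cK_3).
\end{equation}

\emph{The set $\cK_1$.} Comparing covariances shows that $(\zeta_i)$ has the law of $(\sigma(g_i-\bar g))$, where the $g_i$ are independent standard Gaussians and $\sigma^2=p(N-p)/(N-1)$. Let $z=(ap/N-2/p)/\sigma$, so that $z^2=p\beta_c^2+o(1)$. Mills' ratio gives $N\P(g_1<-z)=(1+o(1))\Ls/\beta_c$. Also $\P(\sigma\bar g>1/p)\leq e^{-N/(2p^3)}$, and $\Ls=o(N/p^3)$. Hence
$$\P(\cK_1)\geq\P(g_1\geq-z)^N-\P(\sigma\bar g>1/p)\geq\tfrac12e^{-(1+o(1))\Ls/\beta_c}.$$

\emph{The set $\cK_2$.} We have $\operatorname{Var}H^\perp(\bm x)=N(1-\xi(\bm x)^2)$ and $a^2/(2N)\geq\theta N$. By \eqref{eq:QB}, Lemma \ref{lem:cov} (c) and a union bound,
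$$1-\P(\cK_2)\leq e^{N\mathsf h(\delta)-N/(16p^4)}+e^{-cNp\delta}=o(1).$$

\emph{The set $\cK_3$.} Let $\tau=3^{1-p}N=o(\Ls)$. If $M_N\leq a-\tau$ and $|H_N(\one)|\leq N$, then $\bm J^\perp\in\cK_3$ by Lemma \ref{lem:cov} (b). Hence $\P(\cK_3)\geq\P(M_N\leq a-\tau)-2e^{-N/2}$.

Write $a=a_N-t$. Then $2^N\varphi_N(a+1)\geq c\,e^{(\beta_c-o(1))t}$. Inserting the three bounds into \eqref{eq:product} and \eqref{eq:count} gives, uniformly for $0\leq t\leq N/p^2$,
$$\P(a_N-M_N\geq t+\tau)\leq C\exp\big((1+o(1))\Ls/\beta_c-(\beta_c-o(1))t\big)+2e^{-N/2}.$$
Integrating the minimum of this bound and $1$ gives at most $(1+o(1))\Ls/\beta_c^2+O(1)$. At $t=N/p^2$ the bound is at most $e^{-cN/p^2}$. Since $(a_N-M_N)^+\leq|a_N-H_N(\one)|$, larger values of $t$ contribute $o(1)$ to $\E(a_N-M_N)^+$ by Cauchy--Schwarz. \qed

\section{Proof of Theorem \ref{thm:fields}}\label{sec:fields}

Let $\Q$ be the law of $(J_eX_e)_e$ under $\P_\beta$. Since $\P$ is invariant under sign changes of the couplings, $\Q$ has density
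$$q(\bm J)=2^NG_\beta(\one)$$
with respect to $\P$. Working under $\Q$ amounts to setting $\bm X=\one$, and $y_i=\sum_{e\ni i}J_e$ becomes a linear function of the couplings. We need two lemmas, which are proved at the end of the section.

\begin{lem}\label{lem:gap}
$\Q(|H_N(\one)/N-b|>\delta)\leq e^{-\sqrt N}$ and $\E_\Q G_\beta(\cM)\leq e^{-\sqrt N}$.
\end{lem}

For a set $K$ of $k$ sites, write $H_N=H^0+V$, where $V$ collects the terms with $e\cap K\neq\emptyset$. Let $\Q_0$ be defined like $\Q$, with $H^0$ in place of $H_N$. Under $\Q_0$, the couplings that meet $K$ have their original Gaussian law and are independent of $H^0$.

\begin{lem}\label{lem:compare}
For every function $\Phi$ of the couplings, $\E_\Q|\Phi|\leq e^{Cp}(\E_{\Q_0}\Phi^2)^{1/2}$. In particular, if $Y$ is a linear form in the couplings meeting $K$, with variance at most $\sigma^2$ under $\P$, then for $t>0$ and fixed $r>0$,
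$$\Q(|Y|>t)\leq e^{Cp-t^2/4\sigma^2},\qquad\E_\Q e^{r|Y|}\leq e^{Cp+r^2\sigma^2},\qquad\E_\Q|Y|^r\leq e^{Cp}\sigma^r .$$
\end{lem}

To prove the theorem, we change the fields at $k$ sites and compensate by changing the energy of the remaining sites, in such a way that $Z_N$ hardly moves. The effect on the density of $\Q$ is then explicit. This is a finite $N$ form of the reweighting in the cavity method \cite{MPV}.

\medskip\noindent\emph{Step 1: Coordinates.} Take $K=[k]$, and write $\bm x=(\bm\epsilon,\bm\rho)\in\cC_k\times\cC_{N-k}$. Let
$$U=\sum_{e\cap K=\emptyset}J_e,\qquad u_i=\sum_{e\cap K=\{i\}}J_e\quad(i\in K).$$
Let $\bm J^\circ$ be the projection of $\bm J$ onto the subspace where these $k+1$ sums vanish. Under $\P$, the variables $U,u_1,\ldots,u_k,\bm J^\circ$ are independent. The variance of $U$ is $v_0=N-O(p)$, and that of $u_i$ is $v=p-O(p^2/N)$. Each $y_i-u_i$ is a function of $\bm J^\circ$ with variance $O(p^2/N)$. Put
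$$L(\bm u)=\frac1\beta\sum_{i\leq k}\log(2\cosh\beta u_i),\qquad U^*=U+L(\bm u).$$
Under $\Q$, the triple $(\bm u,U^*,\bm J^\circ)$ has density
\begin{equation}\label{eq:density}
\varrho(\bm u,U^*,\bm J^\circ)=q(\bm J)\,\varphi_{v_0}(U)\prod_{i\leq k}\varphi_v(u_i)
\end{equation}
with respect to $\mathrm d\bm u\,\mathrm dU^*\,\P(\mathrm d\bm J^\circ)$.

\medskip\noindent\emph{Step 2: A good event.} Let $\mathcal R$ be the set of $\bm\rho$ with at most $\delta N$ entries equal to $-1$. Let $Z_0=\sum_{\bm\rho\in\mathcal R}e^{\beta H^0(\bm\rho)}$, and let $\mu=e^{\beta H^0}/Z_0$ be the corresponding probability measure on $\mathcal R$. Put $\Delta_{\bm\epsilon}(\bm\rho)=V(\bm\epsilon,\bm\rho)-\bm\epsilon\cdot\bm u$ and $\mathcal B=[-p^2,p^2]^k$. Let $\cG$ be the event that
\begin{enumerate}
\item[(i)] $|U/N-b|\leq2\delta$ and $G_\beta(\cM)\leq e^{-p^3}$;
\item[(ii)] $\bm u\in\mathcal B$, and $|y_i-u_i|\leq p^{-2}$ for $i\leq k$;
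\item[(iii)] $|\log\mu(e^{\beta\Delta_{\bm\epsilon}})|\leq1/p$ for every $\bm\epsilon\in\cC_k$.
\end{enumerate}
We claim that $\Q(\cG^c)\leq e^{-cp^3}$. For (i) and (ii) this follows from Lemmas \ref{lem:gap} and \ref{lem:compare}, because $U=H_N(\one)-V(\one)$ and $V(\one)$ has variance at most $kp$. For (iii), work under $\Q_0$. There $\Delta_{\bm\epsilon}(\bm\rho)$ is a centered Gaussian independent of $\mu$. By Lemma \ref{lem:cov} (a), for $\bm\rho\in\mathcal R$ its variance is
$$2kv\big(1-\xi_{N-k,p-1}(\bm\rho)\big)+O(p^2/N)\leq Cp^{-8}.$$
Jensen's inequality gives $\E_{\Q_0}\big[\mu(e^{\beta\Delta_{\bm\epsilon}})^{\pm p^4}\big]\leq\E_{\Q_0}\mu(e^{\pm p^4\beta\Delta_{\bm\epsilon}})\leq C$. So (iii) fails with $\Q_0$-probability at most $Ce^{-p^3}$, and Lemma \ref{lem:compare} proves the claim.

\medskip\noindent\emph{Step 3: Moving the fields.} Let $\bm J\in\cG$ have coordinates $(\bm u,U^*,\bm J^\circ)$, and let $\bm J'$ have coordinates $(\bm u',U^*,\bm J^\circ)$, where $\bm u'\in\mathcal B$ is arbitrary. All errors in this step are uniform in $\bm J$ and $\bm u'$. We have $U'=U+s$ with $s=L(\bm u)-L(\bm u')=O(p^2)$, and
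\begin{equation}\label{eq:shift}
H_N'(\bm\epsilon,\bm\rho)-H_N(\bm\epsilon,\bm\rho)=s\,\xi_{N-k,p}(\bm\rho)+\xi_{N-k,p-1}(\bm\rho)\;\bm\epsilon\cdot(\bm u'-\bm u).
\end{equation}
We compare the two partition functions on three sets of configurations.

On $\cC_k\times\mathcal R$, the difference \eqref{eq:shift} is $s+\bm\epsilon\cdot(\bm u'-\bm u)+O(p^3\delta)$ by Lemma \ref{lem:cov} (a). By (iii), this set contributes $(1+o(1))Z_0e^{\beta L(\bm u)}$ to $Z_N$ and $(1+o(1))Z_0e^{\beta s+\beta L(\bm u')}$ to $Z_N'$. These agree by the choice of $s$. When $p$ is even we add the mirror image of this set, which doubles both contributions.

On $\cF$, the difference is $O(p^23^{-p})$ by Lemma \ref{lem:cov} (b).

All other configurations lie in $\cM$, and there the difference is $O(p^2)$. By (i), they contribute at most $e^{Cp^2-p^3}Z_N$ to either partition function.

It follows that $Z_N'=(1+o(1))Z_N$, and so
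$$q(\bm J')/q(\bm J)=(1+o(1))\exp\Big(\beta s+\beta\sum_i(u_i'-u_i)\Big).$$
By (i), $\varphi_{v_0}(U+s)/\varphi_{v_0}(U)=e^{-bs+o(1)}$. Also $\varphi_v=(1+o(1))\varphi_p$ on $[-p^2,p^2]$. Finally, $\prod_iw_\beta(u_i)=\exp(\beta\sum_iu_i-(\beta-b)L(\bm u))$. Substituting into \eqref{eq:density},
\begin{equation}\label{eq:ratio}
\frac{\varrho(\bm u',U^*,\bm J^\circ)}{\varrho(\bm u,U^*,\bm J^\circ)}=(1+o(1))\prod_{i\leq k}\frac{\pi_N(u_i')}{\pi_N(u_i)} .
\end{equation}

\medskip\noindent\emph{Step 4: Conclusion.} Let $\cG^*\supseteq\cG$ be the event that $\bm u\in\mathcal B$ and $(\tilde{\bm u},U^*,\bm J^\circ)\in\cG$ for some $\tilde{\bm u}\in\mathcal B$. Condition on $\cG^*$, $U^*$ and $\bm J^\circ$. Since $\pi_N^{\otimes k}(\mathcal B)\to1$, \eqref{eq:ratio} shows that $\bm u$ has conditional density $(1+o(1))\pi_N^{\otimes k}$ on $\mathcal B$. Under this conditioning, each $y_i-u_i$ is a constant of size at most $p^{-2}$, and $\log\pi_N$ is $O(p)$-Lipschitz on $[-2p^2,2p^2]$. So $(y_1,\ldots,y_k)$ has conditional density $(1+o(1))\pi_N^{\otimes k}$ on a translate of $\mathcal B$, and zero elsewhere. The complement of this translate has $\pi_N^{\otimes k}$-measure at most $e^{-cp^3}$. As $\Q(\cG^*)\geq1-e^{-cp^3}$, the theorem follows. \qed

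\subsection{Proof of Lemma \ref{lem:gap}}

Let $f=\log2+\beta b-b^2/2$. We first show that
\begin{equation}\label{eq:crude}
\E F_N(\beta)\geq Nf-O(\Ls+\log N).
\end{equation}
For $\beta\geq\beta_c$ we have $f=\beta\beta_c$, and \eqref{eq:crude} follows from $F_N\geq\beta M_N$ and Proposition \ref{prop:gs} (2). Gaussian integration by parts gives $\E F_N'(\beta)\leq\beta N$. So $N(\log2+\beta^2/2)-\E F_N(\beta)$ is nondecreasing, and the case $\beta=\beta_c$ implies the case $\beta<\beta_c$.

The error in \eqref{eq:crude} is $o(N\delta^3)$. By Gaussian concentration, the event $\Omega=\{F_N(\beta)\geq N(f-\delta^3)\}$ fails with probability at most $e^{-cN\delta^6}$.

Let $\cW=\{\bm x:|H_N(\bm x)/N-b|\leq\delta\}$. With $t=b-\delta$, a Chernoff bound gives
$$\E\sum_{\bm x}e^{\beta H_N(\bm x)}\mathbf 1\{H_N(\bm x)\leq Nt\}\leq e^{N(\log2+\beta t-t^2/2)}\leq e^{N(f-\delta^2/2)}.$$
If $\beta\leq\beta_c$, the sum over $H_N(\bm x)\geq N(b+\delta)$ is bounded by $e^{N(f-\delta^2/2)}$ in the same way. If $\beta>\beta_c$, that sum is empty except with probability $e^{-N\delta}$. Together with the bound on $\P(\Omega^c)$, this gives $\E G_\beta(\cW^c)\leq e^{-cN\delta^6}$, which implies the first assertion.

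Next, $\E_\Q G_\beta(\cM)=\E\,G_\beta^{\otimes2}\{(\bm x,\bm z):\bm x\bm z\in\cM\}$. By the above, we may restrict to $\Omega$ and to $\bm x,\bm z\in\cW$. Considering $H_N(\bm x)+H_N(\bm z)$ shows that $\P(\bm x,\bm z\in\cW)\leq\exp\big(-N(b-\delta)^2/(1+\xi^+(\bm x\bm z))\big)$. The restricted expectation is therefore at most
\begin{align*}
e^{2\beta N(b+\delta)-2N(f-\delta^3)}\,2^N\sum_{\bm z\in\cM}\exp\Big(-\frac{N(b-\delta)^2}{1+\xi^+(\bm z)}\Big)
\leq e^{CN\delta}\sum_{\bm z\in\cM}\exp\Big(-N\log2+\frac{Nb^2\xi^+(\bm z)}{1+\xi^+(\bm z)}\Big).
\end{align*}
Since $b^2\leq2\log2$, Lemma \ref{lem:cov} (c) bounds this by $e^{CN\delta-cNp\delta}$. The second assertion follows. \qed

\subsection{Proof of Lemma \ref{lem:compare}}

Let $\langle\cdot\rangle_0$ denote the Gibbs average for $H^0$ on $\cC_N$. By Jensen's inequality,
$$\frac{\mathrm d\Q}{\mathrm d\Q_0}=\frac{e^{\beta V(\one)}}{\langle e^{\beta V}\rangle_0}\leq e^{\beta(V(\one)-\langle V\rangle_0)}.$$
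Under $\Q_0$ and given $H^0$, the exponent is a centered Gaussian with variance at most $4\beta^2kp$. So the density has $L^2(\Q_0)$ norm at most $e^{Cp}$, and Cauchy--Schwarz gives the first assertion. The others follow because $Y$ is a centered Gaussian under $\Q_0$. \qed

\section{Proof of Theorem \ref{thm:mpl}}\label{sec:mpl}

Write $\Lambda=\Lambda_N(\beta)$. We use Theorem \ref{thm:fields} in the following form. If $|f_i(y)|\leq Ce^{C|y|}$ and $\int|f_i|w_\beta<\infty$ for $i\leq k$, then
\begin{equation}\label{eq:moments}
\Big(\frac N\Lambda\Big)^k\,\E_\beta\prod_{i\leq k}f_i(y_i)\to\prod_{i\leq k}\int_\R f_iw_\beta .
\end{equation}
Indeed, on $[-p^2,p^2]^k$ the product is at most $e^{Cp^2}$ in absolute value, so the additive error in Theorem \ref{thm:fields} contributes at most $e^{-cp^3}$. The expectation off this box is at most $e^{-cp^3}$ by Lemma \ref{lem:compare} and Cauchy--Schwarz. As $N/\Lambda=e^{O(p)}$, \eqref{eq:moments} follows by dominated convergence.

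By Lemma \ref{lem:gap}, $S_N(0)=pH_N(\bm X)>0$ with probability tending to $1$. On this event $S_N$ is strictly decreasing, with limit $2\sum_i\min\{y_i,0\}$ at infinity. So $\hat\beta_N=\infty$ exactly when no $y_i$ is negative. If $\Lambda\to\lambda<\infty$, then by \eqref{eq:moments} the factorial moments of $\#\{i:y_i<0\}$ converge to those of the Poisson law with mean $\lambda\int_{-\infty}^0w_\beta$. This proves (2).

Now assume $\Lambda\to\infty$. Define
$$\psi(y)=y(1-\tanh\beta y),\qquad\chi(y)=\frac{e^{-\beta y}}{\cosh(3\beta y/4)} .$$
Then $|\chi'|+|\chi''|\leq C\chi$, and $(1+y^2)|\psi^{(r)}(y)|\leq C\chi(y)$ for $0\leq r\leq3$. Since $w_\beta(y)\leq e^{\beta y}$, we have $\int\chi^rw_\beta<\infty$ for $r=1,2,3$. The cases $k=1,2$ of \eqref{eq:moments} give
\begin{equation}\label{eq:lln}
\frac1\Lambda\sum_if(y_i)\to\int fw_\beta\quad\text{in }L^2(\P_\beta),\qquad\text{whenever }|f|\leq C\chi .
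\end{equation}
Let $Y_{ij}=\sum_{e\ni i,j}J_eX_e$. Up to a sign and the factor $p(p-1)$, this is an entry of the local interaction matrix of \cite{MSB}. Flipping $X_i$ sends $y_i$ to $-y_i$ and $y_j$ to $y_j-2Y_{ij}$. As $\psi(y)-\psi(-y)=2y$, it lowers $S_N(\beta)=\sum_j\psi(y_j)$ by $2y_i+T_i$, where
$$T_i=\sum_{j\neq i}\big(\psi(y_j)-\psi(y_j-2Y_{ij})\big).$$
The next lemma, proved below, says that the fluctuating spins barely interact.

\begin{lem}\label{lem:T}
If $\Lambda\to\infty$, then $\E_\beta[\chi(y_1)T_1^2]=o(\Lambda/N)$.
\end{lem}

Let $W=S_N(\beta)/\sqrt\Lambda$, and let $\langle\cdot\rangle$ be the average under $G_\beta$. The product $G_\beta(\bm X)\psi(y_i)$ changes sign when $X_i$ is flipped. Hence, for every function $g$,
$$\langle Wg(W)\rangle=\frac1{2\sqrt\Lambda}\sum_i\Big\langle\psi(y_i)\Big[g(W)-g\Big(W-\frac{2y_i+T_i}{\sqrt\Lambda}\Big)\Big]\Big\rangle .$$
If $|g'|,|g''|\leq1$, Taylor's theorem bounds $|\langle Wg(W)-\cI(\beta)g'(W)\rangle|$ by
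$$\Big\langle\Big|\frac1\Lambda\sum_iy_i\psi(y_i)-\cI(\beta)\Big|\Big\rangle+\frac C\Lambda\sum_i\langle\chi(y_i)|T_i|\rangle+\frac C{\Lambda^{3/2}}\sum_i\langle\chi(y_i)(1+T_i^2)\rangle .$$
Pairing $y$ with $-y$ shows that
$$\int y\psi(y)w_\beta(y)\,\mathrm dy=\int\frac{y^2}{\cosh^2\beta y}\,w_\beta(y)\,\mathrm dy=\cI(\beta).$$
So the expectation of the bound tends to $0$, by \eqref{eq:lln}, Lemma \ref{lem:T} and Cauchy--Schwarz. The bound does not depend on $g$. By Stein's method \cite[Lemma 2.4]{CGS}, the Wasserstein distance between the law of $W$ under $G_\beta$ and $N(0,\cI(\beta))$ tends to $0$ in probability.

By \eqref{eq:lln}, $S_N'(\beta)/\Lambda\to-\cI(\beta)$ in probability, and $\sup_{t\geq0.9\beta}|S_N''(t)|\leq C\sum_i\chi(y_i)=O_P(\Lambda)$. For fixed $x$ we get
$$\Lambda^{-1/2}S_N(\beta+x/\sqrt\Lambda)=W-x\,\cI(\beta)+o_P(1).$$
When $S_N(0)>0$, the left side is nonpositive exactly when $\sqrt\Lambda(\hat\beta_N-\beta)\leq x$. This proves (1). \qed

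\subsection{Proof of Lemma \ref{lem:T}}

We work under $\Q$ and write $Y_j=Y_{1j}$. Under $\P$, each $Y_j$ has variance $\kappa\leq p^2/N$, and $0\leq\operatorname{Cov}(Y_j,Y_l)\leq p^3/N^2$ for $j\neq l$. For $j,l\geq2$, put $\nu_{jl}=\E_\Q[\chi(y_1)\chi(y_j)\chi(y_l)]$. By \eqref{eq:moments} and symmetry, $\nu_{jj}\asymp(\Lambda/N)^2$, and $\nu_{jl}\asymp(\Lambda/N)^3$ for $j\neq l$. Hence
\begin{equation}\label{eq:nu}
\nu_{jl}\geq e^{-Cp},\qquad\sum_j\nu_{jj}\leq\frac{C\Lambda^2}N,\qquad\sum_{j,l}\nu_{jl}\leq\frac{C\Lambda^3}N .
\end{equation}
By Taylor's theorem, $T_1=2\sum_j\psi'(y_j)Y_j+\sum_j\omega_j$ with $|\omega_j|\leq C\chi(y_j)Y_j^2e^{C|Y_j|}$.

For the remainder, apply Lemma \ref{lem:compare} with $K=\{1,j,l\}$. The event $\max\{|Y_j|,|Y_l|\}>p^3/\sqrt N$ has probability at most $e^{-cp^4}$. Using H\"older's inequality on this event,
$$\E_\Q[\chi(y_1)|\omega_j\omega_l|]\leq\frac{Cp^{12}\nu_{jl}+e^{-cp^4}}{N^2}\leq\frac{Cp^{12}\nu_{jl}}{N^2}.$$

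For the linear term, let $\partial_j=N\binom Np^{-1}\sum_{e\ni1,j}\partial/\partial J_e$. Two Gaussian integrations by parts give
$$\E[Y_jY_l\Phi]=\operatorname{Cov}(Y_j,Y_l)\,\E\Phi+\E[\partial_j\partial_l\Phi].$$
We take $\Phi=q\,\chi(y_1)\psi'(y_j)\psi'(y_l)$. The derivatives $\partial_jy_i$ and $\partial_jH_N(\bm x)$ are constants of absolute value at most $\kappa$. Hence $|\partial_jq|\leq C\kappa q$ and $|\partial_j\partial_lq|\leq C\kappa^2q$, and so
$$\big|\E_\Q[\chi(y_1)\psi'(y_j)\psi'(y_l)Y_jY_l]\big|\leq C\big(\operatorname{Cov}(Y_j,Y_l)+\kappa^2\big)\nu_{jl}.$$
Summing both estimates over $j,l$ and using \eqref{eq:nu},
$$\E_\Q[\chi(y_1)T_1^2]\leq Cp^2(\Lambda/N)^2+Cp^{12}(\Lambda/N)^3.$$
This is $o(\Lambda/N)$, because $\Lambda/N\leq e^{-b^2p/2}$. \qed

\section{Proof of Theorem \ref{thm:free}}\label{sec:free}

If $\Ls=O(1)$, the claim follows from Proposition \ref{prop:gs} and $\beta M_N\leq F_N(\beta)$. Assume $\Ls\to\infty$. We show that the entropy of the fluctuating spins accounts for the whole gap between the two bounds of Proposition \ref{prop:gs}.

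First we rewrite $D$. Integrate by parts, substitute $z=e^{-2\beta y}$, and evaluate a beta integral to get
$$\frac1{\beta_c}\int_\R e^{\beta_cy}\big[1-(1+e^{-2\beta y})^{m-1}\big]\mathrm dy=\frac{1-m}{\beta_c^2}\int_0^\infty z^{-m/2}(1+z)^{m-2}\,\mathrm dz=D(\beta).$$
Pairing $y$ with $-y$ on the left gives
\begin{equation}\label{eq:D}
D(\beta)=\frac1{\beta_c}\int_0^\infty\big(2\cosh\beta_cy-e^{\beta_c\ell(\beta,y)}\big)\,\mathrm dy,\qquad\ell(\beta,y)=\frac{\log(2\cosh\beta y)}\beta .
\end{equation}
Note that $D(\beta_c+)=0$ and $D(\infty)=\beta_c^{-2}$. Since $\partial_\beta\ell=-\eta(\beta y)/\beta^2$,
\begin{equation}\label{eq:Dprime}
\beta^2D'(\beta)=\int_0^\infty\eta(\beta y)(2\cosh\beta y)^m\,\mathrm dy=\int_\R\log(1+e^{-2\beta y})\,w_\beta(y)\,\mathrm dy .
\end{equation}

Let $D_N(t)=(a_N-\E F_N(t)/t)/\Ls$, so that $D_N(\infty)=(a_N-\E M_N)/\Ls$. Then $t^2\Ls D_N'(t)=\E[F_N(t)-tF_N'(t)]$ is the expected Shannon entropy of $G_t$. This entropy is at least the sum of the conditional entropies of each spin given all the others. Therefore
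$$t^2D_N'(t)\geq\frac N{\Ls}\,\E_t\log(1+e^{-2ty_1}).$$
By \eqref{eq:moments} and \eqref{eq:Dprime}, the right side tends to $t^2D'(t)$ for each $t>\beta_c$. Fatou's lemma gives
\begin{equation}\label{eq:fatou}
\liminf_{N\to\infty}\big(D_N(t_2)-D_N(t_1)\big)\geq D(t_2)-D(t_1),\qquad\beta_c<t_1<t_2\leq\infty .
\end{equation}
Proposition \ref{prop:gs} says that $\liminf D_N(t_1)\geq0$ and $\limsup D_N(\infty)\leq D(\infty)$. Letting $t_1\downarrow\beta_c$ in \eqref{eq:fatou} gives $\liminf D_N(t)\geq D(t)$ for $t\in(\beta_c,\infty]$. Taking $t_2=\infty$ gives $\limsup D_N(t)\leq D(t)$. This proves the first two limits.

The convex functions $(\E F_N(\beta)-\beta a_N)/\Ls$ converge on $(\beta_c,\infty)$ to the smooth function $-\beta D(\beta)$, so their derivatives converge as well. By \eqref{eq:D},
$$-(\beta D)''(\beta)=\int_0^\infty e^{\beta_c\ell}\big[\partial_\beta^2(\beta\ell)+\beta\beta_c(\partial_\beta\ell)^2\big]\,\mathrm dy=\cJ(\beta),$$
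and \eqref{eq:fisher} follows. \qed

\appendix

\section{Properties of the Covariance Function}\label{sec:cov}

\begin{proof}[Proof of Lemma \ref{lem:cov}]
(a) A uniform $r$-set contains a coordinate equal to $-1$ with probability at most $r(1-\bar x)/2$.

(b) The coefficient of $t^r$ in $\prod_i(1+tx_i)$ is $\binom nr\xi_{n,r}(\bm x)$. On the circle $|t|=10r/n$, the product has modulus at most $\exp(n|\bar x||t|+n|t|^2/2)\leq\exp(r+50r^2/n)$. Cauchy's estimate and $\binom nr\geq(n/r)^r$ give $|\xi_{n,r}(\bm x)|\leq(e/10)^re^{50r^2/n}\leq3^{-p}$.

(c) Fix $\mathsf h(19/40)<\theta'<\theta<\log2$. First consider $\bm z\in\cM$ with $u=(1-|\bar z|)/2\in(\delta,19/40)$. Comparing sampling with and without replacement gives $|\xi(\bm z)|\leq|\bar z|^p+p^2/N\leq e^{-2pu}+p^2/N$. Hence
$$\frac{1-\xi^+(\bm z)}{1+\xi^+(\bm z)}\geq\tanh(pu)-\frac{2p^2}N .$$
We claim that $\mathsf h(u)\leq\theta'\tanh(pu)$ in this range. For $u\geq p^{-1/2}$, this holds because $\tanh\sqrt p\to1$. For $u<p^{-1/2}$, we have $\mathsf h(u)\leq u\log(e/\delta)=u(1+10\log p)$, while $\tanh(pu)\geq u\sqrt p\tanh\sqrt p$ by concavity. At most $2e^{N\mathsf h(u)}$ configurations have a given value of $u$, so these terms sum to at most
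$$2N\exp\big(-(\theta-\theta')N\tanh(p\delta)+2p^2\big)\leq e^{-cNp\delta}.$$
The remaining terms occur only for odd $p$ and have $\bar z\leq-1+2\delta$. For them $\xi(\bm z)=-\xi(-\bm z)<0$ by (a), so they sum to at most $e^{N\mathsf h(\delta)-\theta N}$.
\end{proof}

\begin{thebibliography}{99}
\bibitem{Be} Julian Besag, Statistical analysis of non-lattice data, {\it The Statistician}, Vol. 24, 179--195, 1975.
\bibitem{BM} Bhaswar B. Bhattacharya and Sumit Mukherjee, Inference in Ising models, {\it Bernoulli}, Vol. 24, 493--525, 2018.
\bibitem{BKL} Anton Bovier, Irina Kurkova and Matthias L\"owe, Fluctuations of the free energy in the REM and the $p$-spin SK models, {\it Annals of Probability}, Vol. 30, 605--651, 2002.
\bibitem{Ch} Sourav Chatterjee, Estimation in spin glasses: A first step, {\it Annals of Statistics}, Vol. 35, 1931--1946, 2007.
\bibitem{CGS} Louis H. Y. Chen, Larry Goldstein and Qi-Man Shao, {\it Normal Approximation by Stein's Method}, Springer, 2011.
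\bibitem{CSW} Wei-Kuo Chen, Arnab Sen and Qiang Wu, Joint parameter estimations for spin glasses, {\tt arXiv:2406.10760}, 2024.
\bibitem{CJ} Francis Comets and Martin Jan\v zura, A central limit theorem for conditionally centred random fields with an application to Markov fields, {\it Journal of Applied Probability}, Vol. 35, 608--621, 1998.
\bibitem{Deb} Nabarun Deb, Pivotal CLTs for pseudolikelihood via conditional centering in dependent random fields, {\tt arXiv:2510.04972}, 2025.
\bibitem{De} Bernard Derrida, Random-energy model: An exactly solvable model of disordered systems, {\it Physical Review B}, Vol. 24, 2613--2626, 1981.
\bibitem{GJK} David Gamarnik, Aukosh Jagannath and Eren C. K{\i}z{\i}lda\u g, Shattering in the Ising pure $p$-spin model, {\tt arXiv:2307.07461}, 2023.
\bibitem{Ga} Elizabeth Gardner, Spin glasses with $p$-spin interactions, {\it Nuclear Physics B}, Vol. 257, 747--765, 1985.
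\bibitem{GM} David J. Gross and Marc M\'ezard, The simplest spin glass, {\it Nuclear Physics B}, Vol. 240, 431--452, 1984.
\bibitem{MW} Benjamin McKenna and Qiang Wu, A simple approach to the complexity of mean field Ising spin glasses, {\tt arXiv:2611.08374}, 2026.
\bibitem{MPV} Marc M\'ezard, Giorgio Parisi and Miguel A. Virasoro, {\it Spin Glass Theory and Beyond}, World Scientific, 1987.
\bibitem{MSB} Somabha Mukherjee, Jaesung Son and Bhaswar B. Bhattacharya, Estimation in tensor Ising models, {\tt arXiv:2008.12882}, 2020.
\bibitem{MSW} Sumit Mukherjee, Arnab Sen and Qiang Wu, Joint parameters estimation in cubic tensor model, {\tt arXiv:2607.29619}, 2026.
\bibitem{NT} Shohei Nakamura and Hiroshi Tsuji, The Gaussian correlation inequality for centered convex sets and the case of equality, {\tt arXiv:2504.04337}, 2025.
\bibitem{Ni} Hidetoshi Nishimori, Reentrance and temperature chaos in the $p$-spin Ising spin glass, {\tt arXiv:2608.23904}, 2026.
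\bibitem{Pa} Dmitry Panchenko, {\it The Sherrington--Kirkpatrick Model}, Springer, 2013.
\bibitem{Ro} Thomas Royen, A simple proof of the Gaussian correlation conjecture extended to some multivariate gamma distributions, {\it Far East Journal of Theoretical Statistics}, Vol. 48, 139--145, 2014.
\bibitem{Ta} Michel Talagrand, Rigorous low-temperature results for the mean field $p$-spins interaction model, {\it Probability Theory and Related Fields}, Vol. 117, 303--360, 2000.
\end{thebibliography}

\end{document}
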